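# Sharp Convergence Results for the Generalised CRI Method with Nonsymmetric Real and Imaginary Parts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalised CRI iteration for nonsingular systems $(W+iT)x=b$ is studied for real, possibly nonsymmetric matrices $W$ and $T$ whose numerical ranges lie in sectors of half-angles $\omega_1,\omega_2<\pi/2$. The parameters giving convergence for all such systems are determined. They exist if and only if $\omega_1+\omega_2\le\pi/2$. For $\omega_1+\omega_2<\pi/2$, the exact worst-case convergence factor and the parameters minimising the spectral radius are found. If, in addition, $W$ and $T$ are nonsingular, the worst-case factor bounds the error in a geometric mean norm, up to a constant independent of the dimension and the parameters.

**AMS subject classifications:** 65F10, 15A60

**Key words:** Complex linear system, CRI method, sectorial matrix, convergence, optimal parameters.

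## 1. Introduction

Let $W,T\in\mathbb R^{n\times n}$ and $b\in\mathbb C^n$. We are concerned with the nonsingular system
$$Ax=b,\qquad A=W+iT. \tag{1.1}$$
The matrices $W$ and $T$ are symmetric in many models of diffusion and damped vibration, but convection terms destroy this property.

For symmetric positive semidefinite $W$ and $T$, one of them definite, Bai et al. [2] introduced the modified Hermitian and skew-Hermitian splitting (MHSS) method. Hezari et al. [8] proposed a preconditioned generalised SOR method whose optimal convergence factor is below $3-2\sqrt2$. Wang et al. [16] introduced the combination of real and imaginary parts (CRI) method and bounded its spectral radius by $(1+\alpha^2)/(1+\alpha)^2$. Huang and Chen [9] added a second parameter.

**GCRI Iteration Method.** Choose $\alpha,\beta>0$ and $x^{(0)}\in\mathbb C^n$. For $k=0,1,\ldots$, solve
$$\begin{aligned}(\alpha T+W)x^{(k+1/2)}&=(\alpha-i)Tx^{(k)}+b,\\ (\beta W+T)x^{(k+1)}&=(\beta+i)Wx^{(k+1/2)}-ib.\end{aligned} \tag{1.2}$$

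The CRI method is the case $\alpha=\beta$. Let $W,T$ be symmetric positive semidefinite, and let $\mu_{\min},\mu_{\max}$ be the extreme finite nonzero eigenvalues of $Tx=\mu Wx$. In this notation, [9, Theorem 3.1] states that (1.2) converges if
$$\alpha>\tfrac12\left(\mu_{\max}-\mu_{\max}^{-1}\right),\qquad \beta>\tfrac12\left(\mu_{\min}^{-1}-\mu_{\min}\right). \tag{1.3}$$
The parameters $\alpha=\mu_{\max}$, $\beta=1/\mu_{\min}$ recommended there minimise an upper bound, and the minimisation of the spectral radius itself is left open. Improved CRI schemes and a two-parameter scale splitting method, also for symmetric matrices, are considered in [17] and [14].

Less is known for nonsymmetric $W$ and $T$. Guo and Wang [7] extended the MHSS method under positivity assumptions on $(1-i)W$ and $(1+i)T$, which confine each numerical range to a sector of half-angle $\pi/4$. Li et al. [12] studied a skew-normal splitting, and Xie et al. [18] recently used phase conditions in iterations for feedback-type equations. We are not aware of a convergence theory for (1.2) without symmetry.

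Here we assume only that the numerical ranges of $W$ and $T$ lie in sectors of half-angles $\omega_1,\omega_2<\pi/2$, and we put $\omega=\omega_1+\omega_2$. We replace (1.3) by necessary and sufficient conditions, both for a single system and for the whole class. For $\omega<\pi/2$ we find the optimal parameters, in closed form when $W$ and $T$ are symmetric.

Without symmetry, $W$ and $T$ need not be simultaneously diagonalisable, so eigenvalues alone do not bound the error. Our main results are two dimension-free error estimates with the sharp factor. The first is a contraction in an explicit energy seminorm for $0<\omega\le\pi/2$, under a restriction on $\alpha\beta$ that the optimal parameters satisfy. The second holds for all parameters when $\omega<\pi/2$ and $W,T$ are nonsingular. It also yields the optimal rate of polynomial acceleration of the CRI method with $\alpha=1$.

For a square matrix $B$, we write $\rho(B)$ for its spectral radius, $H_B=(B+B^H)/2$, $\operatorname{Im}B=(B-B^H)/(2i)$ and $B[x]=x^HBx$. For Hermitian $G\succeq0$ we put $\|x\|_G=G[x]^{1/2}$. The sector $\{re^{i\varphi}:r\ge0,\ |\varphi|\le\omega\}$ is denoted by $\Sigma_\omega$.

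Section 2 describes the class of systems and the spectrum of the iteration matrix. Section 3 contains the convergence results, Section 4 gives examples, and Section 5 concludes the paper.

## 2. The GCRI Method for Sectorial Matrices

Fix $\omega_1,\omega_2\in[0,\pi/2)$. Let $\mathcal C$ be the class of pairs $(W,T)$ of real matrices, of any order, such that $W+iT$ is nonsingular and
$$W[x]\in\Sigma_{\omega_1},\qquad T[x]\in\Sigma_{\omega_2}\qquad\text{for all }x\in\mathbb C^n. \tag{2.1}$$
The case $\omega_1=\omega_2=0$ is the setting of [9, 16].

The condition on $W$ means that $H_W\succeq0$ and $\tan\omega_1\,H_W\pm\operatorname{Im}W\succeq0$. Hence $H_W[x]=0$ implies $Wx=0$, and the same holds for $T$. Since $A$ is nonsingular, $H_W+H_T\succ0$. Therefore every positive combination of $W$ and $T$ is nonsingular, and (1.2) is well defined. The error $e^{(k)}=x^{(k)}-A^{-1}b$ satisfies $e^{(k+1)}=\mathcal T(\alpha,\beta)e^{(k)}$, where
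$$\mathcal T(\alpha,\beta)=(\alpha-i)(\beta+i)(\beta W+T)^{-1}W(\alpha T+W)^{-1}T.$$
If $W$ and $T$ are nonsingular and $Z=W^{-1}T$, then
$$\mathcal T(\alpha,\beta)=(\alpha-i)(\beta+i)\left((1+\alpha\beta)I+\alpha Z+\beta Z^{-1}\right)^{-1}. \tag{2.2}$$

Let $\Lambda$ be the set of finite nonzero eigenvalues of $Tx=\mu Wx$. The inclusion in the next lemma is classical; see [15] for stronger results of this type.

**Lemma 2.1.** *If $(W,T)\in\mathcal C$, then $\Lambda\subset\Sigma_\omega$, and the nonzero eigenvalues of $\mathcal T(\alpha,\beta)$ are*
$$\frac{(\alpha-i)(\beta+i)\mu}{(1+\alpha\mu)(\beta+\mu)}=\frac{(\alpha-i)(\beta+i)}{1+\alpha\beta+\alpha\mu+\beta/\mu},\qquad\mu\in\Lambda. \tag{2.3}$$

**Proof.** Let $Tx=\mu Wx$ with $x\neq0$. Since $H_W+H_T\succ0$, we have $W[x]\ne0$, so $\mu=T[x]/W[x]\in\Sigma_\omega$. For $S=(W+T)^{-1}W$,
$$\mathcal T(\alpha,\beta)=(\alpha-i)(\beta+i)(\beta S+I-S)^{-1}S\,(\alpha(I-S)+S)^{-1}(I-S).$$
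The eigenvalues of $S$ other than $0$ and $1$ are the numbers $1/(1+\mu)$, $\mu\in\Lambda$. The spectral mapping theorem now gives (2.3). $\square$

## 3. Convergence of the GCRI Method

We first determine the convergence region and the optimal parameters, and then estimate the errors. Convergence always means convergence for every initial vector. Put
$$R(\alpha,\beta)=\frac{\sqrt{(1+\alpha^2)(1+\beta^2)}}{1+\alpha\beta+2\sqrt{\alpha\beta}\cos\omega}.$$

**Theorem 3.1.** *Let $\alpha,\beta>0$. For a given pair $(W,T)\in\mathcal C$, the GCRI method converges if and only if*
$$|1+\alpha\beta+\alpha\mu+\beta/\mu|^2>(1+\alpha^2)(1+\beta^2)\qquad\text{for all }\mu\in\Lambda. \tag{3.1}$$
*For the whole class $\mathcal C$, the following statements hold.*

1. *If $\omega<\pi/2$, then $\max_{\mathcal C}\rho(\mathcal T(\alpha,\beta))=R(\alpha,\beta)$. The method converges for all pairs in $\mathcal C$ if and only if*
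$$(\alpha-\beta)^2<4\sqrt{\alpha\beta}\cos\omega\left(1+\alpha\beta+\sqrt{\alpha\beta}\cos\omega\right). \tag{3.2}$$
*The minimum of $R$ is $1/(1+\cos\omega)$, attained only at $\alpha=\beta=1$.*
2. *If $\omega=\pi/2$, the method converges for all pairs in $\mathcal C$ if and only if $\alpha=\beta$.*
3. *If $\omega>\pi/2$, it diverges for some pair in $\mathcal C$.*

**Proof.** The criterion (3.1) follows from Lemma 2.1. If $\omega\le\pi/2$ and $\mu\in\Lambda$, then
$$\operatorname{Re}(\alpha\mu+\beta/\mu)\ge(\alpha|\mu|+\beta/|\mu|)\cos\omega\ge2\sqrt{\alpha\beta}\cos\omega,$$
so $\rho(\mathcal T(\alpha,\beta))\le R(\alpha,\beta)$. For the opposite inequality, consider
$$W=e^{-\varphi_1J},\qquad T=re^{\varphi_2J},\qquad J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad 0\le\varphi_j\le\omega_j,\quad r>0. \tag{3.3}$$
These matrices are normal and satisfy (2.1), and $\Lambda=\{re^{\pm i(\varphi_1+\varphi_2)}\}$. The matrix $A$ is nonsingular unless $r=1$ and $\varphi_1+\varphi_2=\pi/2$. The choice $\varphi_j=\omega_j$, $r=\sqrt{\beta/\alpha}$ gives $\rho(\mathcal T(\alpha,\beta))=R(\alpha,\beta)$. We combine this with the identity
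$$(1+\alpha^2)(1+\beta^2)=(1+\alpha\beta)^2+(\alpha-\beta)^2. \tag{3.4}$$

*Case 1.* Let $\omega<\pi/2$. By (3.4), $R<1$ is equivalent to (3.2), and
$$\frac1R\le1+\frac{2\sqrt{\alpha\beta}}{1+\alpha\beta}\cos\omega\le1+\cos\omega.$$
Equality holds throughout only for $\alpha=\beta=1$.

*Case 2.* Let $\omega=\pi/2$. If $\alpha\ne\beta$, then $r\ne1$ and $R>1$. If $\alpha=\beta$, then (3.1) can fail only for $\mu=\pm i$. Since $W$ and $T$ are real, either eigenvalue would make $A$ singular.

*Case 3.* If $\omega>\pi/2$, then $R>1$ by (3.4). $\square$

**Remark 3.1.** For $\omega=0$, the conditions (1.3) say that $\mu\sqrt{1+\alpha^2}<1+\alpha\mu$ and $\sqrt{1+\beta^2}<\beta+\mu$ on $\Lambda$. The product of these inequalities gives (3.1), so Theorem 3.1 contains [9, Theorem 3.1]. Unlike (1.3), the region (3.2) does not shrink as the spectrum widens.

If $\Lambda$ is empty, then $\rho(\mathcal T(\alpha,\beta))=0$. Otherwise, for $0\le t\le1$ we define
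$$\psi_\mu(t)=\frac{1-t+t|\mu|^2+2\sqrt{t(1-t)}\operatorname{Re}\mu}{|\mu|},\qquad\Psi(t)=\min_{\mu\in\Lambda}\psi_\mu(t).$$

**Theorem 3.2.** *Let $(W,T)\in\mathcal C$, $\omega<\pi/2$ and $\Lambda\ne\emptyset$. Then $\Psi$ is strictly concave and attains its maximum at a point $t_*\in(0,1)$. The unique minimiser of $\rho(\mathcal T(\alpha,\beta))$ over $\alpha,\beta>0$ is*
$$\alpha_*=\sqrt{t_*/(1-t_*)},\qquad\beta_*=1/\alpha_*,$$
*and the minimum is $\rho_*=1/\Psi(t_*)$.*

*If $W$ and $T$ are symmetric, then*
$$\alpha_*=\begin{cases}\max\Lambda,&\Lambda\subset(0,1],\\ \min\Lambda,&\Lambda\subset[1,\infty),\\ \operatorname{median}\{\mu_-,\ (\mu_-\mu_+)^{-1/2},\ \mu_+\},&\text{otherwise},\end{cases}$$
*where $\mu_-=\max(\Lambda\cap(0,1])$ and $\mu_+=\min(\Lambda\cap[1,\infty))$. In this case $\rho_*=\alpha_*/(1+\alpha_*^2)$ if $\alpha_*\in\Lambda$, and $\rho_*=(1+\mu_-\mu_+)/(\sqrt{\mu_-}+\sqrt{\mu_+})^2$ if $\alpha_*\notin\Lambda$.*

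**Proof.** Since $\operatorname{Re}\mu>0$, each $\psi_\mu$ is strictly concave, increasing near $0$ and decreasing near $1$. The finite minimum $\Psi$ inherits these properties. Put $t=\alpha^2/(1+\alpha^2)$ and $t'=1/(1+\beta^2)$. By (2.3),
$$\frac1{\rho(\mathcal T(\alpha,\beta))}=\min_{\mu\in\Lambda}\sqrt{\psi_\mu(t)\psi_\mu(t')}\le\min_{\mu\in\Lambda}\frac{\psi_\mu(t)+\psi_\mu(t')}2\le\Psi\Big(\frac{t+t'}2\Big).$$
Equality holds throughout exactly when $t=t'$, that is, when $\alpha\beta=1$. This proves the first assertion.

In the symmetric case we must minimise $\max_{\mu\in\Lambda}h(\alpha,\mu)$, where
$$h(\alpha,\mu)=\frac{(1+\alpha^2)\mu}{(1+\alpha\mu)^2}.$$
The derivatives $\partial_\alpha h$ and $\partial_\mu h$ have the signs of $\alpha-\mu$ and $1-\alpha\mu$, respectively.

*Case 1.* Let $\Lambda\subset(0,1]$. The value $\alpha=\mu_-$ minimises $h(\alpha,\mu_-)$. For this value, $h(\alpha,\cdot)$ increases on $(0,1]$, so its maximum over $\Lambda$ occurs at $\mu_-$. Hence $\alpha_*=\mu_-$. The case $\Lambda\subset[1,\infty)$ is analogous.

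*Case 2.* Otherwise, put $m=(\mu_-\mu_+)^{-1/2}$. The larger of the two values $h(\alpha,\mu_\pm)$ is $h(\alpha,\mu_+)$ for $\alpha\le m$ and $h(\alpha,\mu_-)$ for $\alpha\ge m$. It is therefore minimised at the median $\hat\alpha$ of $\mu_-,m,\mu_+$.

We claim that $1/\hat\alpha\in[\mu_-,\mu_+]$. This is clear if $\hat\alpha=m$. If $\hat\alpha=\mu_->m$, then $1\le1/\hat\alpha<1/m\le\mu_+$. If $\hat\alpha=\mu_+<m$, then $\mu_-\le1/m<1/\hat\alpha\le1$. Consequently $h(\hat\alpha,\cdot)$ attains its maximum over $\Lambda$ at $\mu_-$ or $\mu_+$, and $\alpha_*=\hat\alpha$. Substitution gives $\rho_*$. $\square$

**Remark 3.2.** If $\alpha\beta=1$, the two coefficient matrices in (1.2) are proportional, so one factorisation suffices. We do not claim this choice as a new scheme (cf. [17]). Theorem 3.2 shows that the optimum always has this form.

We now estimate the errors, beginning with an explicit energy seminorm.

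**Theorem 3.3.** *Let $(W,T)\in\mathcal C$ and $0<\omega\le\pi/2$, and put*
$$G=\sqrt\beta\,\sin\omega_2\,H_W+\sqrt\alpha\,\sin\omega_1\,H_T,\qquad\gamma=\sqrt{\alpha\beta}+\frac1{\sqrt{\alpha\beta}}+2\cos\omega.$$
*If*
$$\gamma\sin\omega_1\sin\omega_2\le2\sin^2\omega, \tag{3.5}$$
*then $\|e^{(k+1)}\|_G\le R(\alpha,\beta)\|e^{(k)}\|_G$ for all $k\ge0$. Condition (3.5) holds whenever $1/13\le\alpha\beta\le13$, and it holds for all parameters if $\omega_1\omega_2=0$.*

**Proof.** Replacing $W,T$ by $W+\varepsilon I$, $T+\varepsilon I$ and letting $\varepsilon\downarrow0$, we may assume that both are nonsingular. Write $s_j=\sin\omega_j$, $c_j=\cos\omega_j$ and $\eta=e^{i\omega}$. Within this proof we rename $\sqrt{\alpha/\beta}\,T$ as $T$ and $G/\sqrt\beta$ as $G$. Then $G=s_2H_W+s_1H_T$, and (2.2) shows that the iteration matrix is a unimodular multiple of
$$R\gamma(\gamma I+D)^{-1},\qquad D=Z+Z^{-1}-2\cos\omega\,I,\qquad Z=W^{-1}T.$$
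We must therefore prove that $\|(\gamma I+D)y\|_G\ge\gamma\|y\|_G$ for all $y$. By (3.5), it suffices to show that
$$\operatorname{Re}(y^HGDy)\ge-\frac{s_1s_2}{4\sin^2\omega}\,G[Dy]. \tag{3.6}$$

The matrices $W_\pm=\pm\operatorname{Im}(e^{\pm i\omega_1}W)$ and $T_\pm=\pm\operatorname{Im}(e^{\pm i\omega_2}T)$ are positive semidefinite. They satisfy $W_++W_-=2s_1H_W$, $T_++T_-=2s_2H_T$ and
$$H_W=e^{i\omega_1}(c_1W-iW_+),\qquad H_T=e^{-i\omega_2}(c_2T+iT_-).$$
Put $L=e^{i\omega_1}W-e^{-i\omega_2}T$, so that $\operatorname{Im}L=W_++T_-$.

Take any vector $v$, and let $u=Zv$ and $d=u-\eta v$. Then $Wd=-e^{i\omega_2}Lv$ and $Td=-e^{i\omega_2}Lu$. Since also $\operatorname{Im}(\bar\eta v^HH_Td)=\operatorname{Im}(u^HH_Td)$, we obtain
$$\begin{aligned}-\operatorname{Im}(\bar\eta v^HH_Wd)&=c_1(W_++T_-)[v]+\operatorname{Re}(e^{-i\omega_2}v^HW_+d),\\ -\operatorname{Im}(\bar\eta v^HH_Td)&=c_2(W_++T_-)[u]-\operatorname{Re}(e^{-i\omega_2}u^HT_-d).\end{aligned}$$
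The relation $u=\eta v+d$ gives
$$\begin{aligned}c_1W_+[v]+\operatorname{Re}(e^{-i\omega_2}v^HW_+d)&=c_1W_+[u]-\operatorname{Re}(e^{i\omega_1}d^HW_+u),\\ c_2T_-[u]-\operatorname{Re}(e^{-i\omega_2}u^HT_-d)&=c_2T_-[v]+\operatorname{Re}(e^{i\omega_1}d^HT_-v).\end{aligned}$$
Using $s_2c_1+s_1c_2=\sin\omega$ and completing two squares, we find
$$\begin{aligned}-\operatorname{Im}(\bar\eta v^HGd)&=\sin\omega\,W_+[u]-s_2\operatorname{Re}(e^{i\omega_1}d^HW_+u)\\&\quad+\sin\omega\,T_-[v]+s_1\operatorname{Re}(e^{i\omega_1}d^HT_-v)\\&\ge-\frac{(s_2^2W_++s_1^2T_-)[d]}{4\sin\omega}.\end{aligned} \tag{3.7}$$
Since $W$ and $T$ are real, complex conjugation shows that for $d=(Z-\bar\eta I)v$,
$$\operatorname{Im}(\eta v^HGd)\ge-\frac{(s_2^2W_-+s_1^2T_+)[d]}{4\sin\omega}. \tag{3.8}$$

Now let $v_1=y-\bar\eta Z^{-1}y$ and $v_2=y-\eta Z^{-1}y$. Then
$$(Z-\eta I)v_1=(Z-\bar\eta I)v_2=Dy,\qquad\eta v_1-\bar\eta v_2=2i\sin\omega\,y.$$
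We add (3.7) for $v_1$ and (3.8) for $v_2$. The left-hand sides sum to $2\sin\omega\operatorname{Re}(y^HGDy)$, and the right-hand sides sum to $-s_1s_2G[Dy]/(2\sin\omega)$. This is (3.6).

Finally, $s_1s_2\le\sin^2(\omega/2)$, so (3.5) holds if $\gamma\le4+4\cos\omega$. This is the case for $1/13\le\alpha\beta\le13$. $\square$

The matrix $G$ is positive definite if $\omega_1,\omega_2>0$, or if $W$ and $T$ are nonsingular. In particular, the optimal parameters of Theorem 3.2 then make every step a contraction in norm, provided that $R(\alpha_*,\beta_*)<1$. The choice $\alpha=\beta=1$ always gives the factor $1/(1+\cos\omega)$.

To remove the restriction (3.5), we construct one inner product that serves all parameters. For nonsingular $W$ and $T$, let $Z=W^{-1}T$ and use principal powers. The matrix $W\#T=WZ^{1/2}$ is the geometric mean of Drury [6], and we put
$$N=H_{W\#T}.$$
For comparison with more familiar norms, it is known [3] that
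$$H_W\#H_T\preceq N\preceq\sec^2(\max_j\omega_j)\,H_W\#H_T.$$
The idea of renorming by square functions and interpolation comes from the functional calculus of sectorial operators [1, 11]. The next lemma provides the exact angle together with explicit constants.

**Lemma 3.1.** *Let $(W,T)\in\mathcal C$ with $W,T$ nonsingular and $\omega<\pi/2$. There is a Hermitian positive definite matrix $Q$ such that $x^HQZx\in\Sigma_\omega$ for all $x$ and*
$$\frac{2\cos\omega}{\pi}N\preceq Q\preceq\frac8{\cos\omega}N. \tag{3.9}$$

**Proof.** For $\zeta=\sigma+i\tau$, consider the entire function
$$F(\zeta)=(Z^H)^{(1-2\zeta)/4}\,W\,Z^{(1+2\zeta)/4}.$$
It satisfies
$$F(\tfrac12)=W\#T,\qquad F(\zeta+1)=(Z^H)^{-1/2}F(\zeta)Z^{1/2}. \tag{3.10}$$
The matrix $F(i\tau)$ is congruent to $W$ by $Z^{1/4+i\tau/2}$, and $F(1+i\tau)$ is congruent to $T$ by $Z^{-1/4+i\tau/2}$. By Lemma 2.1 and the Jordan form, $\|F(\zeta)\|=O((1+|\tau|)^{2n}e^{\omega|\tau|})$ in the strip $0\le\sigma\le1$.

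*Step 1: estimates on the middle line.* Fix $y\ne0$ and put $w(\zeta)=F(\zeta)[y]$. On the lines $\sigma=0$ and $\sigma=1$, the function $w$ does not vanish and takes values in $\Sigma_{\omega_1}$ and $\Sigma_{\omega_2}$, respectively. The Phragmén–Lindelöf theorem, applied to $e^{-w}$, gives $\operatorname{Re}w\ge0$ in the strip. The minimum principle then gives $\operatorname{Re}w>0$. Thus $\varphi=\arg w$ is bounded and harmonic, and
$$|\varphi(\sigma+i\tau)|\le(1-\sigma)\omega_1+\sigma\omega_2.$$

The bounded harmonic function $\varphi(\sigma+i\tau)-\varphi(1-\sigma+i\tau)$ vanishes for $\sigma=1/2$ and has modulus at most $\omega$ for $\sigma=1$. Its modulus is therefore at most $\omega(2\sigma-1)$ between these lines. Hence $|\partial_\sigma\varphi|\le\omega$ for $\sigma=1/2$. Since $\partial_\tau\log|w|=-\partial_\sigma\varphi$, we conclude that
$$|\arg w(\tfrac12+i\tau)|\le\frac\omega2,\qquad e^{-\omega|\tau|}\le\frac{|w(\frac12+i\tau)|}{|w(\frac12)|}\le e^{\omega|\tau|}. \tag{3.11}$$

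*Step 2: construction of $Q$.* Put $\delta=(\omega_1-\omega_2)/2$ and
$$g(\zeta)=\frac1{\cos(\pi\zeta/2-\pi/4+\delta)}.$$
Since $|\delta|\le\omega/2<\pi/4$, the function $g$ is analytic on the closed strip, where it is $O(e^{-\pi|\tau|/2})$. Moreover, $|\arg\cos(a+i\tau)|\le|a|$ for real $a$ with $|a|<\pi/2$. Writing $g_j(\tau)=g(j+i\tau)$, we obtain
$$|\arg g_0|\le\frac\pi4-\delta\le\frac\pi2-\omega_1,\qquad|\arg g_1|\le\frac\pi4+\delta\le\frac\pi2-\omega_2. \tag{3.12}$$
Define
$$X=\int_{\mathbb R}g(\sigma+i\tau)F(\sigma+i\tau)\,d\tau,\qquad Q=H_X.$$
The integral converges because $\omega<\pi/2$. By Cauchy's theorem, it does not depend on $\sigma\in[0,1]$.

Take $\sigma=1/2$. On this line, $|\arg(gw)|\le|\delta|+\omega/2\le\omega$ and
$$e^{-\pi|\tau|/2}\le|g|\le\frac{2e^{-\pi|\tau|/2}}{\cos\delta}.$$
Together with (3.11), this yields
$$\frac{2\cos\omega}{\pi/2+\omega}\,|w(\tfrac12)|\le Q[y]\le\frac{4\,|w(\tfrac12)|}{(\pi/2-\omega)\cos\delta}.$$
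Now $\cos(\omega/2)|w(\tfrac12)|\le N[y]\le|w(\tfrac12)|$, $\pi/2-\omega\ge\cos\omega$ and $\cos\delta\cos(\omega/2)\ge1/2$. This proves (3.9) and shows that $Q\succ0$.

*Step 3: the sector condition.* Given $x\ne0$, take $y=Z^{1/2}x$ and write $w_j(\tau)=w(j+i\tau)$. By (3.10), using $\sigma=0$ and $\sigma=1$ in the definition of $X$,
$$x^HXZx=\int g_0w_1\,d\tau,\qquad x^HZ^HXx=\int g_1w_0\,d\tau.$$
Hence
$$2x^HQZx=\int g_0w_1\,d\tau+\overline{\int g_1w_0\,d\tau}.$$
Cauchy's theorem for $g(1-\zeta)w(\zeta)$ gives
$$\int\overline{g_0}\,w_1\,d\tau-\int\overline{g_1}\,w_0\,d\tau=0.$$
For $\epsilon=\pm1$, we multiply these two identities by $e^{-i\epsilon\omega}$ and $e^{i\epsilon(\omega_1-\omega_2)}$, respectively, add them and take imaginary parts. The result is
$$\begin{aligned}\operatorname{Im}(e^{-i\epsilon\omega}x^HQZx)={}&\int\operatorname{Re}(e^{-i\epsilon\omega_1}g_0)\operatorname{Im}(e^{-i\epsilon\omega_2}w_1)\,d\tau\\&-\int\operatorname{Re}(e^{i\epsilon\omega_2}g_1)\operatorname{Im}(e^{i\epsilon\omega_1}w_0)\,d\tau.\end{aligned}$$
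Both real parts are nonnegative by (3.12). Since $w_0\in\Sigma_{\omega_1}$ and $w_1\in\Sigma_{\omega_2}$, it follows that
$$\epsilon\operatorname{Im}(e^{-i\epsilon\omega}x^HQZx)\le0,\qquad\epsilon=\pm1.$$
For $\omega>0$, these two inequalities describe $\Sigma_\omega$. For $\omega=0$, they show that $QZ$ is Hermitian. It is then positive definite, because the eigenvalues of $Z$ are positive. $\square$

**Theorem 3.4.** *Let $(W,T)\in\mathcal C$ with $W,T$ nonsingular and $\omega<\pi/2$. If the $j$-th GCRI step uses arbitrary parameters $\alpha_j,\beta_j>0$, then*
$$\|e^{(k)}\|_N\le\frac4{\cos\omega}\prod_{j=1}^kR(\alpha_j,\beta_j)\,\|e^{(0)}\|_N,\qquad k\ge1.$$
*For constant parameters, the factor $R(\alpha,\beta)$ cannot be reduced.*

**Proof.** Let $Q$ be as in Lemma 3.1, and put $B=H_{QZ}$. The matrix $QZ$ is nonsingular and has its numerical range in $\Sigma_\omega$. Hence $B\succ0$ and
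$$QZ=B^{1/2}(I+iC)B^{1/2},\qquad C=C^H,\quad\|C\|_2\le\tan\omega.$$
For any $y$ and $p=Z^{-1}y$, this gives
$$\|y\|_Q^2=y^HQZp\le\sec\omega\,\|y\|_B\|p\|_B.$$
Since $\operatorname{Re}(y^HQZ^{-1}y)=B[p]$, we obtain
$$\operatorname{Re}\,y^HQ(\alpha Z+\beta Z^{-1})y=\alpha B[y]+\beta B[p]\ge2\sqrt{\alpha\beta}\cos\omega\,\|y\|_Q^2.$$
By (2.2), $\|\mathcal T(\alpha,\beta)\|_Q\le R(\alpha,\beta)$ for all $\alpha,\beta>0$. By (3.9), passing from the $Q$-norm to the $N$-norm costs a factor of at most $\sqrt{4\pi}/\cos\omega<4/\cos\omega$. Sharpness follows from the pair (3.3). $\square$

Lemma 3.1 also allows us to accelerate the method. If $p(\lambda)=\sum a_j\lambda^j$ and $p(1)=1$, then $\sum a_jx^{(j)}$ has the error $p(\mathcal T)e^{(0)}$. The use of Faber polynomials below follows Beckermann [4].

**Corollary 3.1.** *Let $\omega<\pi/2$, $\mathcal T=\mathcal T(1,1)$ and*
$$q=\tan^2\frac{\pi^2}{8(\pi-\omega)}.$$
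*There are polynomials $p_k$ of degree $k\ge1$, depending only on $\omega$, such that $p_k(1)=1$ and*
$$\|p_k(\mathcal T)\|_N\le\frac{20}{\cos\omega}\,\frac{q^k}{1-q^k}$$
*for all $(W,T)\in\mathcal C$ with $W,T$ nonsingular. Every polynomial $p$ of degree at most $k$ with $p(1)=1$ satisfies $\sup\|p(\mathcal T)\|_N\ge q^k$, where the supremum is over these pairs.*

**Proof.** We have $\mathcal T=f(Z)$ with $f(z)=2z/(1+z)^2$. Let $E=f(\Sigma_\omega)$. If $\omega=0$, then $E=[0,1/2]$. If $\omega>0$, then for $z=e^{u+i\omega}$ the number $1/f(z)$ has modulus $\cosh u+\cos\omega$ and real part $1+\cosh u\cos\omega$. Hence $E$ is the region
$$\sin^2\omega\,|\lambda|^2+\cos\omega\,|\lambda|\le\operatorname{Re}\lambda.$$
In both cases $E$ is compact and convex.

The function $f$ identifies $z$ with $1/z$. Up to a rotation, the conformal map $\Phi$ of the exterior of $E$ onto the exterior of the unit disc, fixing $\infty$, is therefore given by
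$$\Phi(f(z))=\Big(\frac{1+\xi}{1-\xi}\Big)^2,\qquad\xi=(-z)^{\pi/(2\pi-2\omega)}.$$
Since $f(i)=1$, we have $|\Phi(1)|=1/q$.

The Faber polynomials $P_k$ of a convex compact set satisfy $|P_k-\Phi^k|\le1$ outside the set [10]. Thus $p_k=P_k/P_k(1)$ is bounded on $E$ by $2q^k/(1-q^k)$. The Crouzeix–Palencia theorem [5] bounds the norm of a rational function of a matrix by $1+\sqrt2$ times its maximum modulus on the numerical range. Applying it to $p_k\circ f$ and $Z$ in the $Q$-inner product, and using (3.9), gives the upper bound.

Every nonzero point of $E$ is an eigenvalue of $\mathcal T$ for some pair (3.3). The lower bound thus follows from the Bernstein–Walsh inequality $|p(1)|\le|\Phi(1)|^k\max_E|p|$ [13]. $\square$

**Remark 3.3.** For $\omega=0$ we have $q=3-2\sqrt2$. This equals the bound of [8] for symmetric matrices and does not improve on it. The new content of Corollary 3.1 is the range $0<\omega<\pi/2$.

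## 4. Examples

The values in this section are obtained from the theorems above, not from machine computations. We denote by $K$ the five-point Dirichlet approximation of $-\Delta$ on the unit square with mesh size $h\le1/2$. Its smallest eigenvalue is $8h^{-2}\sin^2(\pi h/2)\ge16$.

**Example 4.1.** Let $W=I$ and $T=\operatorname{diag}(1/m,2,m)$ with $m\ge8$. The parameters $\alpha=\beta=m$ recommended in [9] give
$$\rho(\mathcal T(m,m))\ge\frac{2(1+m^2)}{(1+2m)(m+2)}\longrightarrow1\qquad(m\to\infty).$$
Theorem 3.2 gives $(\alpha_*,\beta_*)=(2,1/2)$ and $\rho_*=2/5$ for all such $m$. This optimal pair violates (1.3).

**Example 4.2** (cf. [9, Example 4.1]). Let $W=K-\pi^2I$ and $T=10\pi I+\chi K$, with $\chi=2$ or $\chi=5$. Then $\Lambda\subset(\chi,\infty)$, so that
$$\alpha_*=\min\Lambda\to\chi\quad(h\to0),\qquad\rho_*<\frac{\chi}{1+\chi^2}.$$
The iteration matrix is normal and commutes with $A$. Hence at most $16$ steps for $\chi=2$, and $9$ steps for $\chi=5$, reduce the residual by the factor $10^{-6}$ on every mesh. These are the counts reported for the finest meshes in [9, Tables 1 and 2]. The experimentally optimal parameters listed there are close to $(\chi,1/\chi)$.

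**Example 4.3.** For $a\in\mathbb R^2$, let $C_a$ be the skew-symmetric centred difference approximation of $a\cdot\nabla$. Consider
$$W=K+C_{a_1},\qquad T=\nu I+K+C_{a_2},\qquad\nu\ge0.$$
Since $|C_a[x]|\le|a|\,\|x\|_K\|x\|_2\le|a|K[x]/4$, condition (2.1) holds with $\tan\omega_j=|a_j|/4$. Thus $\omega<\pi/2$ whenever $|a_1||a_2|<16$.

For instance, $|a_1|=2$ and $|a_2|=4/3$ give $\omega=\pi/4$. By Theorem 3.3, each step with $\alpha=\beta=1$ multiplies the $G$-norm of the error by at most $2-\sqrt2$. Corollary 3.1 gives the accelerated factor $q=1/3$. Neither bound depends on $h$ or $\nu$.

## 5. Conclusion

We have obtained necessary and sufficient conditions for the convergence of the GCRI method with sectorial, possibly nonsymmetric matrices $W$ and $T$. Parameters that work for the whole class exist exactly when $\omega_1+\omega_2\le\pi/2$. If this inequality is strict, the worst-case factor is $R(\alpha,\beta)$, and the optimal parameters of each system with $\Lambda\ne\emptyset$ satisfy $\alpha\beta=1$. For nonsingular $W$ and $T$, the factor $R(\alpha,\beta)$ then also bounds the error in the geometric mean norm, with a constant depending only on $\omega_1+\omega_2$.
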